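\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Hel}{\mathsf{H}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\av}{av}

\title{The dimension threshold for the diffusion limit\\ of stochastic gradient descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic gradient descent is often modelled by a diffusion with Gaussian noise. The limit theorem of Lanconelli and Lauria supports this model when the number $d$ of parameters and the number $n$ of losses stay fixed as the time step $\eta$ vanishes. We let both grow. Assuming only Lipschitz gradients, we prove that the limit theorem holds uniformly over the losses if and only if $\eta\min\{d,n\}\to0$. At fixed times the quadratic Wasserstein error is at most of order $\sqrt{d\eta\log(1/(d\eta))}$, whatever the value of $n$ and however degenerate the noise. This is optimal in $d$ and $\eta$ up to the logarithm.
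\end{abstract}

\allowdisplaybreaks

\section{Introduction}

\emph{Stochastic gradient descent} (SGD), which goes back to \cite{RM}, is the standard method for fitting large statistical models. Given \emph{loss functions} $f_1,\dots,f_n:\R^d\to\R$, it looks for a minimum of
\begin{align}
f(x):=\frac1n\sum_{i=1}^nf_i(x)
\end{align}
by running, from a point $x_0\in\R^d$, the recursion
\begin{align}\label{sgd}
x_{k+1}=x_k-\eta\nabla f_{\gamma_{k+1}}(x_k).
\end{align}
The indices $\gamma_k$ are drawn independently and uniformly from $\{1,\dots,n\}$, and $\eta>0$ is the \emph{learning rate}.

Li, Tai and E \cite{LTE} showed that \eqref{sgd} is approximated by a stochastic differential equation (SDE) with weak order one, for smooth losses and smooth test functions. To obtain this SDE as a limit, one keeps its noise intensity fixed while the time step vanishes. Li, Malladi and Arora \cite{LMA} did so with a scheme that uses two samples per step, again under smoothness assumptions. Lanconelli and Lauria \cite[Theorem 2.1]{LL} proved a functional limit theorem for the scheme with one sample per step. They assume Lipschitz gradients and a bound on the second derivatives of the noise covariance. Their result has no rate, and $d$ and $n$ are fixed.

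Wasserstein bounds for SGD with nondegenerate noise are given in \cite{CYBJ}, \cite{CSX}. For couplings of discrete systems with diffusions in fixed dimension, see \cite{FK}, \cite{KKM}. Limits with growing dimension are known for suitable summary statistics of structured models \cite{BGJ}. As far as we know, the correct joint dependence on step and dimension has been found only for sums of independent vectors, which correspond to linear losses. For a normalized sum of $m$ i.i.d.\ centered vectors in the unit ball of $\R^d$, Eldan, Mikulincer and Zhai \cite{EMZ} bound the quadratic Wasserstein distance to the Gaussian by $C\sqrt{d\log m/m}$. This improves on Zhai \cite{Zhai}, who also showed that the order $\sqrt{d/m}$ cannot be beaten.

In this note we determine exactly how fast $d$ and $n$ may grow in the theorem of \cite{LL}, and we show that the rate of \cite{EMZ} holds for all losses with Lipschitz gradients. We need no ellipticity, convexity or further smoothness. The proof bounds the information that the iterates retain about the most recent sample, and converts this bound into a coupling with the diffusion.

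\section{Heuristic derivation of the threshold and statement of the main result}

Following \cite{LL}, we introduce a second parameter $\bar\eta$ for the noise intensity and consider
\begin{align}\label{scheme}
x_{k+1}=x_k-\eta\nabla f(x_k)+\sqrt{\eta\bar\eta}\,\big(\nabla f(x_k)-\nabla f_{\gamma_{k+1}}(x_k)\big).
\end{align}
For $\bar\eta=\eta$ this is \eqref{sgd}. We set $X^{(\eta)}_t:=x_{\lfloor t/\eta\rfloor}$. The limiting equation is
\begin{align}\label{SDE}
dX_t=-\nabla f(X_t)\,dt+\big(\bar\eta\Sigma(X_t)\big)^{1/2}dB_t,\qquad X_0=x_0,
\end{align}
where $B$ is a $d$-dimensional Brownian motion and
\begin{align*}
\Sigma(x):=\frac1n\sum_{i=1}^n\big(\nabla f(x)-\nabla f_i(x)\big)\big(\nabla f(x)-\nabla f_i(x)\big)^T.
\end{align*}
Take $\bar\eta=1$ and $n\ge d$ for the moment. Two informal observations suggest that the error is governed by $d\eta$.
\begin{itemize}
\item If the gradients are signed coordinate vectors, the iterates stay on a lattice of mesh $\sqrt\eta$. A typical point of $\R^d$ is at distance of order $\sqrt{d\eta}$ from this lattice.
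\item At resolution $\sqrt\eta$, a bounded region of $\R^d$ holds about $d\log(1/(d\eta))$ units of entropy. Each step is an invertible map chosen at random, so it raises the entropy by the information that $x_{k+1}$ carries about $\gamma_{k+1}$. On average over $1/\eta$ steps, this information is at most about $d\eta\log(1/(d\eta))$. When it is small, the steps passing through a given point are nearly a fair sample of all possible steps, and the law of the iterates spreads with covariance close to $\Sigma$.
\end{itemize}

We write $\|\cdot\|$ for the Euclidean norm. For random vectors $U,V$, let $W_2(U,V)$ be the infimum of $(\E\|U-V\|^2)^{1/2}$ over all couplings of their laws. For processes, $W_{2,T}$ is defined in the same way with $\sup_{t\le T}\|U_t-V_t\|$ in place of $\|U-V\|$. Finally,
\begin{align*}
r:=\min\{d,n\},\qquad\lambda(u):=\log(e+1/u).
\end{align*}

\begin{theorem}\label{main}
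Fix $L\ge1$ and $T>0$, and assume that:
\begin{enumerate}
\item each $\nabla f_i$ is $L$-Lipschitz and $\|\nabla f_i(x_0)\|\le L$;
\item $0<\eta\le\bar\eta\le L$.
\end{enumerate}
Then \eqref{SDE} has a unique weak solution, and the following statements hold for the scheme \eqref{scheme}, with constants $C,c>0$ that depend only on $L$ and $T$.
\begin{itemize}
\item[(a)] For all $k$ with $k\eta\le T$,
\begin{align}\label{marginal}
W_2(x_k,X_{k\eta})\le C\sqrt{d\eta\bar\eta\,\lambda(d\eta\bar\eta)}.
\end{align}
If $f$ is $\mu$-strongly convex and $\bar\eta\le\mu/(2L^2)$, then \eqref{marginal} holds for all $k\ge0$, with $C$ depending only on $L$ and $\mu$.
\item[(b)] If $r\eta\le1$, then
\begin{align}\label{path}
W_{2,T}(X^{(\eta)},X)\le C(r\eta)^{1/4}\sqrt{\bar\eta\,\lambda(r\eta)}.
\end{align}
\item[(c)] Let $x_0=0$, $d\ge1$ and $n\ge2$. There are linear losses satisfying assumption 1 such that, for all $k$,
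\begin{align}\label{lower}
W_2(x_k,X_{k\eta})\ge c\sqrt{\eta\bar\eta\min\{r,k\}}.
\end{align}
If also $d\ge2$ and $\eta\le1$, there are smooth losses satisfying assumption 1 for which the last coordinate of $x_k$ is always zero, while the last coordinate of $X_T$ lies in $[0,C]$ and has mean at least $c\bar\eta\min\{r\eta,1\}$.
\end{itemize}
In particular, fix $\bar\eta$ and let $d,n$ depend on $\eta\to0$. Then $W_{2,T}(X^{(\eta)},X)\to0$ uniformly over the losses satisfying assumption 1 if and only if $\eta\min\{d,n\}\to0$. Otherwise, approximation in distribution can fail for a single coordinate at a single time.
\end{theorem}

\begin{remark}
Any fixed family of Lipschitz gradients satisfies assumption 1 for some $L$. Thus (b) contains \cite[Theorem 2.1]{LL}, without its hypothesis on $\Sigma$. For linear losses and $\bar\eta=1$, (a) gives the rate of \cite{EMZ}. For $\bar\eta=\eta$, it shows that SGD itself is within $C\eta\sqrt{d\,\lambda(d\eta^2)}$ of the diffusion. Up to the logarithm, this extends the order one of \cite{LTE} to the distance $W_2$ and to losses that have only Lipschitz gradients.
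\end{remark}

\begin{remark}
The threshold is exact, with no logarithmic gap. The rates \eqref{marginal} and \eqref{lower} match up to the factor $\sqrt\lambda$ when $n\ge d$ and $k\ge d$. We do not know whether this factor can be removed, and we do not claim that the exponent $1/4$ in \eqref{path} is optimal.
\end{remark}

\section{Proof of Theorem \ref{main}}

We translate so that $x_0=0$. Constants, including those implicit in $O(\cdot)$, depend only on $L$ and $T$. We write $\av_i$ and $\av_{i,j}$ for averages over $\{1,\dots,n\}$, and we set
\begin{gather*}
\eps:=\sqrt{\eta\bar\eta},\qquad b:=-\nabla f,\qquad g_i:=\nabla f-\nabla f_i,\qquad w(x):=\sqrt{1+\|x\|^2},\\
\Phi_i(x):=x+\eta b(x)+\eps g_i(x),\qquad v_{ij}:=\Phi_i-\Phi_j=\eps(g_i-g_j).
\end{gather*}
Then $x_{k+1}=\Phi_{\gamma_{k+1}}(x_k)$, and
\begin{align}\label{basic}
\eta\le\eps,\qquad\eps^2\le L\eta,\qquad\av_ig_i=0,\qquad\|b\|,\ \|g_i\|,\ \|v_{ij}\|/\eps\le3Lw.
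\end{align}
The maps $\Phi_i-\mathrm{id}$ and $v_{ij}$ are $3L\eps$-Lipschitz.

Let $\sigma$ be the $d\times n$ matrix with columns $g_i/\sqrt n$. It satisfies $\sigma\sigma^T=\Sigma$ and is $L$-Lipschitz in the Hilbert--Schmidt norm. This factorization is standard; see \cite{GKK} for its use with SGD. Equation \eqref{SDE} has the same martingale problem as
\begin{align}\label{SDE2}
dX_t=b(X_t)\,dt+\sqrt{\bar\eta}\,\sigma(X_t)\,dW_t,
\end{align}
where $W$ is an $n$-dimensional Brownian motion. Hence it has a unique weak solution \cite[Chapter 5]{SV}. The Burkholder--Davis--Gundy inequalities hold in Euclidean spaces with constants independent of the dimension, so Gronwall's lemma gives
\begin{align}\label{moments}
\E\sup_{t\le T+2}\big(w(X_t)^4+w(X^{(\eta)}_t)^4\big)\le C.
\end{align}

The proof borrows several ideas. Entropy increments are used in \cite{BDKY} to show that the law of a random walk is nearly invariant under one step. Identity \eqref{zerobias} below is a form of the zero bias identity of \cite{GR}. Replacing a process by a diffusion with the same marginals goes back to \cite{Gy}, and is used for Wasserstein bounds on the Gaussian Euler scheme in \cite{AJK}. The passage from (a) to (b) is a block coupling in the manner of \cite{BP}.

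\subsection{A superposition principle and two Gaussian estimates}

We use the following result \cite[Theorem 2.5]{Tre}, combined with the usual equivalence between martingale problems and weak solutions.

\begin{theorem}\label{super}
Let $G:[0,1]\times\R^d\to\R^{d\times N}$ be Borel, and let $\{q_s\}_{s\in[0,1]}$ be a weakly continuous family of probability densities with $\int_0^1\!\int\|G_s\|_{\HS}^2q_s\,dx\,ds<\infty$. Suppose that
\begin{align*}
\int\phi\,q_t-\int\phi\,q_0=\frac12\int_0^t\!\int\operatorname{tr}\big(G_sG_s^T\nabla^2\phi\big)q_s\,dx\,ds
\end{align*}
for all $t\in[0,1]$ and $\phi\in C_c^\infty(\R^d)$. Then the equation $dP_s=G_s(P_s)\,d\beta_s$, with $\beta$ an $N$-dimensional Brownian motion, has a weak solution such that $P_s$ has density $q_s$ for every $s$.
\end{theorem}

For nonnegative functions $p,q$ on $\R^d$, define the weighted squared Hellinger distance
\begin{align*}
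\Hel(p,q):=\int w^2\big(\sqrt p-\sqrt q\big)^2dx.
\end{align*}
Its square root satisfies the triangle inequality. For any $\sigma$-finite measure $\nu$, the triangle inequality in $L^2(\nu)$ gives
\begin{align}\label{mix}
\Hel\Big(\int p_z\,\nu(dz),\int q_z\,\nu(dz)\Big)\le\int\Hel(p_z,q_z)\,\nu(dz).
\end{align}
If $S$ is a bi-Lipschitz bijection of $\R^d$ with $w\circ S\le Kw$, and $S_\#$ denotes the push-forward of densities, a change of variables gives
\begin{align}\label{push}
\Hel(S_\#p,S_\#q)\le K^2\Hel(p,q).
\end{align}
Let $\varphi_{m,\tau}$ be the density of $N(m,\tau^2I_d)$.

\begin{lemma}\label{gauss}
Let $R\ge1$, and suppose that $\|m\|,\|m'\|,\tau\sqrt d,\tau'\sqrt d\le R$. The following hold with absolute constants.
\begin{itemize}
\item[(i)] $\displaystyle\Hel(\varphi_{m,\tau},\varphi_{m',\tau'})\le CR^2\,\frac{\|m-m'\|^2+d|\tau-\tau'|^2}{\min\{\tau,\tau'\}^2}$.
\item[(ii)] There are universal real coefficients $c_l(t)$, $l\in\mathbb Z$, $t\in[0,1]$, with $\sum_lc_l(t)=1$ and $|c_l(t)|\le C(1+|l|)^{-6}$, such that for $0<\alpha\le1$ and $\|v\|\le\alpha\tau$,
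\begin{align*}
\int w^2\Big|\varphi_{m+tv,\tau}-\sum_{l\in\mathbb Z}c_l(t)\varphi_{m+lv,\tau}\Big|\,dx\le CR^2e^{-1/(4\alpha^2)}.
\end{align*}
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $(m_u,\tau_u)$, $u\in[0,1]$, interpolate linearly between the two pairs, and let $Z\sim N(0,I_d)$. At the point $m_u+\tau_uZ$, the derivative $\partial_u\log\varphi_{m_u,\tau_u}$ equals
\begin{align*}
D_u:=\tau_u^{-1}\big(\langle m'-m,Z\rangle+(\tau'-\tau)(\|Z\|^2-d)\big).
\end{align*}
Hence the left side of (i) is at most $\frac14\int_0^1\E[w(m_u+\tau_uZ)^2D_u^2]\,du$. We conclude by the Cauchy--Schwarz inequality, since $\E w(m_u+\tau_uZ)^4\le CR^4$ and $\E(\|Z\|^2-d)^4\le Cd^2$.

(ii) Fix a smooth even real function $\chi$, supported in $(-\pi,\pi)$ and equal to one on $[-1,1]$. Let $c_l(t)$ be the Fourier coefficients of $u\mapsto\chi(u)e^{\mathrm itu}$ on $[-\pi,\pi]$. They are real and have the stated decay. The function
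\begin{align*}
J(u):=e^{\mathrm itu}-\sum_lc_l(t)e^{\mathrm ilu}
\end{align*}
vanishes on $[-1,1]$, and it is bounded together with its first three derivatives, uniformly in $t$. Taking $u=0$ gives $\sum_lc_l(t)=1$.

Let $a:=\|v\|/\tau\le\alpha$, let $\varphi$ be the standard normal density on $\R$, and put
\begin{align*}
h(y):=\varphi(y-ta)-\sum_lc_l(t)\varphi(y-la).
\end{align*}
Its Fourier transform $\hat h(\xi)=e^{-\xi^2/2}J(a\xi)$ vanishes for $|\xi|\le1/\alpha$. By the Cauchy--Schwarz inequality and Plancherel's theorem,
\begin{align*}
\int(1+y^2)|h(y)|\,dy\le C\|\hat h\|_{H^3(\R)}\le Ce^{-1/(4\alpha^2)}.
\end{align*}
Write $x=m+\tau(ye+z)$, where $e$ is a unit vector with $v=\|v\|e$ and $z\perp e$. The signed measure in (ii) becomes $h(y)\,dy$ times the standard Gaussian measure in $z$. Since $w(x)^2\le1+2\|m\|^2+2\tau^2(y^2+\|z\|^2)$, the claim follows.
\end{proof}

\subsection{Proof of the main result: fixed times}

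By \eqref{moments}, the bound \eqref{marginal} holds if $d\eps^2$ is bounded below. We may therefore assume that $d\eps^2$ is smaller than a constant of our choice depending on $L$. We set
\begin{align*}
\Lambda:=\lambda(d\eps^2),\qquad\rho:=6L\eps\sqrt\Lambda,
\end{align*}
and assume in particular that $12L\eps\le\frac12$ and $d\rho^2\le1$. Each $\Phi_i$ is then a bi-Lipschitz bijection of $\R^d$. Our goal is $W_2(x_k,X_{k\eta})\le C\rho\sqrt d$.

Let $y_0\sim N(0,\eps^2I_d)$ and $Z\sim N(0,I_d)$ be independent of each other and of the indices. Define
\begin{align*}
y_{k+1}:=\Phi_{\gamma_{k+1}}(y_k),\qquad Y_k:=y_k+\rho\,w(y_k)Z.
\end{align*}
By \eqref{basic}, $\av_i\|\Phi_i(x)-\Phi_i(y)\|^2\le(1+C\eta)\|x-y\|^2$. Together with the argument for \eqref{moments}, this gives
\begin{align}\label{smooth}
\E w(y_k)^4\le C,\qquad\E\|Y_k-x_k\|^2\le Cd\rho^2\qquad(k\eta\le T).
\end{align}
Let $p_k$ be the density of $y_k$, and put
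\begin{align*}
p_k^i:=(\Phi_i)_\#p_k,\qquad I_k:=\av_{i,j}\Hel(p_k^i,p_k^j).
\end{align*}
The number $I_k$ measures how much $y_{k+1}$ reveals about $\gamma_{k+1}$.

\begin{itemize}
\item \emph{Step 1: the entropy bound.} We claim that
\begin{align}\label{budget}
\sum_{k:\,(k+1)\eta\le T}I_k\le Cd\Lambda.
\end{align}
Define $\mathcal E(p):=\int w^2p\log(p/d^{d/2})\,dx$ and $\ell_k:=\log(p_k/d^{d/2})$. The density $\varphi$ of $N(0,I_d/d)$ satisfies $0\le\log(d^{d/2}/\varphi)\le dw^2$. Therefore the negative part of $\ell_k$ obeys
\begin{align*}
p_k\ell_k^-\le p_k\log^+(\varphi/p_k)+dw^2p_k\le\varphi+dw^2p_k,
\end{align*}
and \eqref{smooth} gives $\int w^2p_k\ell_k^-\le C_1d$ for some $C_1\ge1$. Each $p_k$ is bounded, so $\mathcal E(p_k)$ is finite, and
\begin{align}\label{ak}
a_k:=\mathcal E(p_k)+3C_1d\ge\int w^2p_k|\ell_k|\,dx+d.
\end{align}
By the change of variables formula,
\begin{align*}
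\mathcal E(p_k^i)=\int(w^2\circ\Phi_i)\,\big(\ell_k-\log\det D\Phi_i\big)\,p_k\,dx.
\end{align*}
For a matrix $M$ of operator norm at most $\frac12$ we have $|\log\det(I+M)-\operatorname{tr}M|\le d\|M\|_{\mathrm{op}}^2$. Thus, almost everywhere,
\begin{align*}
\log\det D\Phi_i=\eps\operatorname{div}g_i+O(d\eta),\qquad|\operatorname{div}g_i|\le Cd,\qquad\av_i\operatorname{div}g_i=0.
\end{align*}
Moreover, by \eqref{basic},
\begin{align*}
w^2\circ\Phi_i=(1+O(\eps))w^2,\qquad\av_iw^2\circ\Phi_i=(1+O(\eta))w^2.
\end{align*}
The terms of order $\eps$ cancel on averaging, so $\av_i(w^2\circ\Phi_i)\log\det D\Phi_i=O(d\eta)w^2$. With \eqref{ak}, we obtain
\begin{align*}
\av_i\mathcal E(p_k^i)\le\mathcal E(p_k)+C\eta a_k.
\end{align*}
On the other hand, $p_{k+1}=\av_ip_k^i$ and $u\log(u/v)-u+v\ge(\sqrt u-\sqrt v)^2$. Hence
\begin{align*}
\av_i\mathcal E(p_k^i)-\mathcal E(p_{k+1})
&=\av_i\int w^2\Big(p_k^i\log\frac{p_k^i}{p_{k+1}}-p_k^i+p_{k+1}\Big)dx\\
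&\ge\av_i\Hel(p_k^i,p_{k+1})\ge\tfrac14I_k.
\end{align*}
We have shown that $a_{k+1}+\frac14I_k\le(1+C\eta)a_k$. Since $a_k\ge0$, it follows that $a_k\le Ca_0$ and then that $\sum_kI_k\le Ca_0$. Finally $\ell_0\le\frac d2\log\frac1{2\pi d\eps^2}$, so $a_0\le Cd\Lambda$. This proves \eqref{budget}.

\item \emph{Step 2: from whole steps to fractions of a step.} Fix $k,i,j$ and $s\in[0,1]$. Write
\begin{align*}
p:=p_k,\qquad v:=v_{ij},\qquad H_{ij}:=\Hel(p_k^i,p_k^j),\qquad m(x):=x+\eta b(x)+s\eps g_j(x).
\end{align*}
For $t\in\R$ consider the density
\begin{align*}
F_t:=\int\varphi_{m(x)+tv(x),\,\rho w(x)}\;p(x)\,dx.
\end{align*}
We claim that
\begin{align}\label{fraction}
\Hel(F_t,F_0)\le C(H_{ij}+d\eps^2),\qquad0\le t\le1.
\end{align}
We first treat integer values of $t$ and then interpolate.

Let $U:=\Phi_j^{-1}\circ\Phi_i$. Since $\Phi_j(Ux)-\Phi_j(x)=v(x)$ and $\Phi_j-\mathrm{id}$ is $3L\eps$-Lipschitz, we have $Ux=x+v(x)+O(\eps^2w(x))$. In the same way, $U^{-1}x=x-v(x)+O(\eps^2w(x))$. Recall that $w$ is $1$-Lipschitz and $v$ is $3L\eps$-Lipschitz. By iteration we get, for integers $|l|\le1/\eps$,
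\begin{align}\label{iterates}
\Big|\log\frac{w(U^lx)}{w(x)}\Big|\le C|l|\eps,\qquad\|U^lx-x-lv(x)\|\le Cl^2\eps^2w(x).
\end{align}
The densities $U^{l+1}_\#p$ and $U^l_\#p$ are the images of $p_k^i$ and $p_k^j$ under $U^l\circ\Phi_j^{-1}$. By \eqref{push} and the triangle inequality,
\begin{align*}
\Hel(U^l_\#p,p)\le Cl^2H_{ij},\qquad|l|\le1/\eps.
\end{align*}
Now define
\begin{align*}
\widetilde F_l:=\int\varphi_{m(x),\,\rho w(x)}\,(U^l_\#p)(x)\,dx=\int\varphi_{m(U^lx),\,\rho w(U^lx)}\;p(x)\,dx.
\end{align*}
Because $d\rho^2\le1$, we have $\int w^2\varphi_{m(x),\rho w(x)}\le Cw(x)^2$. Applying \eqref{mix} to the first expression gives
\begin{align*}
\Hel(\widetilde F_l,F_0)\le C\Hel(U^l_\#p,p)\le Cl^2H_{ij}.
\end{align*}
Since $m-\mathrm{id}$ is $3L\eps$-Lipschitz, \eqref{iterates} yields $\|m(U^lx)-m(x)-lv(x)\|\le Cl^2\eps^2w(x)$. We apply \eqref{mix} to the second expression, and then Lemma \ref{gauss}(i) with $R=Cw(x)$. This gives
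\begin{align*}
\Hel(\widetilde F_l,F_l)\le C\big(l^4\eps^4/\rho^2+dl^2\eps^2\big)\le Cl^4d\eps^2.
\end{align*}
Therefore
\begin{align}\label{integer}
\Hel(F_l,F_0)\le Cl^4(H_{ij}+d\eps^2),\qquad|l|\le1/\eps.
\end{align}

Let now $t\in[0,1]$. By \eqref{basic} we have $\|v(x)\|\le\alpha\rho w(x)$ with $\alpha=1/(2\sqrt\Lambda)$, and $e^{-1/(4\alpha^2)}=e^{-\Lambda}\le d\eps^2$. We integrate Lemma \ref{gauss}(ii) against $p$. For $|l|>1/\eps$ we use $\int w^2F_l\le C(1+l^2\eps^2)$ and the decay of $c_l(t)$. The result is
\begin{align}\label{sampling}
F_t-F_0=\sum_{|l|\le1/\eps}c_l(t)(F_l-F_0)+\mathcal R,\qquad\int w^2|\mathcal R|\,dx\le Cd\eps^2.
\end{align}
For $P>0$ let $\psi_P(z):=z^2/(P+|z|)$. This function is even and convex. It satisfies $\psi_P(z)\le|z|$ and $\psi_P(Kz)\le K^2\psi_P(z)$ for $K\ge1$, as well as
\begin{align*}
\tfrac14\psi_P(Q-P)\le(\sqrt Q-\sqrt P)^2\le2\psi_P(Q-P),\qquad Q\ge0.
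\end{align*}
With $K:=1+\sum_{|l|\le1/\eps}|c_l(t)|\le C$, Jensen's inequality and \eqref{sampling} give, pointwise,
\begin{align*}
\psi_{F_0}(F_t-F_0)\le K\sum_{|l|\le1/\eps}|c_l(t)|\,\psi_{F_0}(F_l-F_0)+K|\mathcal R|.
\end{align*}
We multiply by $w^2$, integrate and use \eqref{integer}. Since $\sum_l|c_l(t)|l^4\le C$, this proves \eqref{fraction}.

\item \emph{Step 3: a diffusion that reproduces one step.} Keep $k$ fixed, let $\bar w:=\av_iw\circ\Phi_i$, and set
\begin{align*}
A&:=y_k+\eta b(y_k)+\rho\,\bar w(y_k)Z,\\
\xi_i&:=\eps g_i(y_k)+\rho\big(w(\Phi_i(y_k))-\bar w(y_k)\big)Z,\qquad\zeta_{ij}:=\xi_i-\xi_j.
\end{align*}
Then $Y_{k+1}=A+\xi_{\gamma_{k+1}}$ and $\av_i\xi_i=0$. For $s,u\in[0,1]$, let $q_s$ be the density of $A+s\xi_{\gamma_{k+1}}$, and let $q^{ij}_{s,u}$ be the density of $A+s\xi_j+su\zeta_{ij}$.

Given $y_k=x$, the latter vector is Gaussian with mean $m(x)+su\,v(x)$, in the notation of Step 2, and covariance $\tau^2I_d$ with $\tau=(1+O(\eps))\rho w(x)$. In particular, all these densities are positive. Lemma \ref{gauss}(i) and \eqref{mix} give $\Hel(q^{ij}_{s,u},F_{su})\le Cd\eps^2$. By \eqref{fraction},
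\begin{align*}
\Hel(q^{ij}_{s,u},q^{ij}_{s,0})\le C(H_{ij}+d\eps^2).
\end{align*}
Let $\Theta$ be an independent uniform variable on $[0,1]$. The vector $V^{ij}_s:=A+s\xi_j+s\Theta\zeta_{ij}$ has density $q^{ij}_s:=\int_0^1q^{ij}_{s,u}\,du$. Observe that $q^{ij}_{s,0}$ does not depend on $i$, and that $q_s=\av_iq^{ij}_{s,1}$ for every $j$. Using \eqref{mix} and the triangle inequality through $q^{ij}_{s,0}$, we obtain
\begin{align}\label{close}
\av_{i,j}\Hel(q^{ij}_s,q_s)\le C(I_k+d\eps^2).
\end{align}
For $\phi\in C_c^\infty(\R^d)$, the identity $\av_i\xi_i=0$ gives
\begin{align}\label{zerobias}
\frac d{ds}\int\phi\,q_s
&=\av_i\E\langle\nabla\phi(A+s\xi_i),\xi_i\rangle\nonumber\\
&=\frac12\av_{i,j}\E\langle\nabla\phi(A+s\xi_i)-\nabla\phi(A+s\xi_j),\zeta_{ij}\rangle\nonumber\\
&=\frac s2\av_{i,j}\E\langle\nabla^2\phi(V^{ij}_s)\zeta_{ij},\zeta_{ij}\rangle.
\end{align}
Let $\bar\zeta^{ij}_s(y)$ and $\Gamma^{ij}_s(y)$ be the conditional mean and covariance of $\zeta_{ij}$ given $V^{ij}_s=y$, in versions that are jointly Borel in $(s,y)$. We define two $d\times(n^2+d)$ matrix fields by listing $n^2$ columns and then a $d\times d$ block:
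\begin{align*}
G_s&:=\frac{\sqrt s}n\bigg[\Big(\sqrt{q^{ij}_s/q_s}\;\bar\zeta^{ij}_s\Big)_{i,j}\,,\ \Big(\sum_{i,j}\frac{q^{ij}_s}{q_s}\,\Gamma^{ij}_s\Big)^{1/2}\bigg],\\
G^*_s&:=\frac{\sqrt s}n\big[(v_{ij})_{i,j}\,,\ 0\big].
\end{align*}
We have $\int\|G_s\|_{\HS}^2q_s=s\av_{i,j}\E\|\zeta_{ij}\|^2<\infty$. By \eqref{zerobias}, the pair $(G,q)$ satisfies the hypotheses of Theorem \ref{super}. The field $G^*_s$ is $C\eps$-Lipschitz in the Hilbert--Schmidt norm, and $G^*_s(G^*_s)^T=2s\eps^2\Sigma$. Furthermore,
\begin{align*}
\int\|G_s-G^*_s\|_{\HS}^2\,q_s
&=s\av_{i,j}\int\Big(\big\|\sqrt{q^{ij}_s}\,\bar\zeta^{ij}_s-\sqrt{q_s}\,v_{ij}\big\|^2+q^{ij}_s\operatorname{tr}\Gamma^{ij}_s\Big)\\
&\le2\av_{i,j}\E\|\zeta_{ij}-v_{ij}(V^{ij}_s)\|^2\\
&\quad+2\av_{i,j}\int\|v_{ij}\|^2\Big(\sqrt{q^{ij}_s}-\sqrt{q_s}\Big)^2.
\end{align*}
From the definitions,
\begin{align*}
\|\zeta_{ij}-v_{ij}(y_k)\|\le C\eps\rho\,w(y_k)\|Z\|,\qquad\|V^{ij}_s-y_k\|\le Cw(y_k)(\eps+\rho\|Z\|).
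\end{align*}
As $v_{ij}$ is $3L\eps$-Lipschitz, the first average is at most $C\eps^2d\rho^2$. The second is controlled by \eqref{basic} and \eqref{close}. Thus
\begin{align}\label{volatility}
\int\|G_s-G^*_s\|_{\HS}^2\,q_s\,dy\le C\eps^2(d\rho^2+I_k).
\end{align}

\item \emph{Step 4: comparison with the SDE.} Define a splitting scheme as follows. Let $\widehat X_0=0$, and let $\widehat X_{k+1}$ be the value at time $(k+1)\eta$ of the solution of
\begin{align*}
dN_t=\sqrt{\bar\eta}\,\sigma(N_t)\,dW_t,\qquad N_{k\eta}=\widehat A:=\widehat X_k+\eta b(\widehat X_k).
\end{align*}
Let $X$ solve \eqref{SDE2} with the same $W$. During this step, both $N_t-\widehat X_k$ and $X_t-X_{k\eta}$ have $L^2$ norm at most $C(\eta+\eps)\le C\eps$. Hence $\delta_k:=\E\|\widehat X_k-X_{k\eta}\|^2$ satisfies $\delta_{k+1}\le(1+C\eta)\delta_k+C\eta\eps^2$, and so $\delta_k\le C\eps^2$. In view of \eqref{smooth}, it remains to bound $e_k:=W_2(Y_k,\widehat X_k)$.

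Since $\|\nabla^2w\|_{\mathrm{op}}\le1/w$, Taylor's formula and \eqref{basic} give $|\bar w-w|\le C\eta w$. Therefore $A-Y_k-\eta b(Y_k)$ has $L^2$ norm at most $C\eta\rho\sqrt d$, and
\begin{align}\label{drift}
W_2(A,\widehat A)\le(1+L\eta)e_k+C\eta\rho\sqrt d.
\end{align}
Take $(P,\beta)$ from Theorem \ref{super}, so that $P_0$ has the law of $A$ and $P_1$ has the law of $Y_{k+1}$. Using independent randomness at time zero, construct $P^*_0$ with the law of $\widehat A$, optimally coupled with $P_0$. Let $P^*$ be the strong solution of $dP^*_s=G^*_s(P^*_s)\,d\beta_s$. After the time change $t=k\eta+\eta s^2$, it solves the same well-posed martingale problem as $N$. Thus $P^*_1$ has the law of $\widehat X_{k+1}$.

By It\^o's isometry, \eqref{volatility} and Gronwall's lemma,
\begin{align*}
e_{k+1}^2\le\E\|P_1-P^*_1\|^2\le e^{C\eps^2}\Big(W_2(A,\widehat A)^2+C\eps^2(d\rho^2+I_k)\Big).
\end{align*}
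With \eqref{drift} and $\eps^2\le L\eta$, this becomes
\begin{align*}
e_{k+1}^2\le(1+C\eta)e_k^2+C\eta d\rho^2+C\eps^2I_k.
\end{align*}
Since $e_0^2\le Cd\rho^2$, the entropy bound \eqref{budget} yields $e_k^2\le Cd\rho^2+C\eps^2d\Lambda\le Cd\rho^2$. This proves \eqref{marginal}.

\item \emph{Step 5: the strongly convex case.} We drop the smallness assumption on $d\eps^2$, and let constants depend on $L$ and $\mu$. Put $\delta:=\sqrt{d\eps^2\Lambda}$. For $x\in\R^d$ and $R:=1+\|x\|$, the losses $z\mapsto R^{-2}f_i(x+Rz)$ satisfy assumption 1 at the origin. Applying \eqref{marginal} to them shows that the scheme and the diffusion, both started at $x$, are within $C(1+\|x\|)\delta$ in $W_2$ at grid times up to $2$.

Since $\eta\le\bar\eta\le\mu/(2L^2)\le\frac12$, we have
\begin{align*}
\av_i\|\Phi_i(x)-\Phi_i(y)\|^2&\le(1-2\mu\eta+2L^2\eta\bar\eta)\|x-y\|^2\le(1-\mu\eta)\|x-y\|^2
\end{align*}
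and
\begin{align*}
2\langle x-y,b(x)-b(y)\rangle+\bar\eta\|\sigma(x)-\sigma(y)\|_{\HS}^2\le-\mu\|x-y\|^2.
\end{align*}
So both dynamics contract $W_2$ by the factor $\theta:=e^{-\mu/2}$ over $m:=\lceil1/\eta\rceil$ steps. Comparing $x_{k+m}$ with $x_m$ gives $\|x_{k+m}\|_{L^2}\le\theta\|x_k\|_{L^2}+C$, whence $\sup_k\|x_k\|_{L^2}\le C$. We now compare both $x_{k+m}$ and $X_{(k+m)\eta}$ with the diffusion run for time $m\eta$ from $x_k$. This gives
\begin{align*}
W_2(x_{k+m},X_{(k+m)\eta})\le C\delta+\theta\,W_2(x_k,X_{k\eta}).
\end{align*}
Iterating from $0\le k<m$ completes the proof of (a).
\end{itemize}

\subsection{Proof of the main result: path space}

Let $r\eta\le1$. We use blocks of $m:=\lceil\sqrt{r/\eta}\rceil$ steps. Their duration $h:=m\eta$ satisfies $\sqrt{r\eta}\le h\le2\sqrt{r\eta}$, and at most $C/h$ blocks cover $[0,T]$.

\begin{itemize}
\item \emph{The coupling.} For fixed $x$, the vectors $g_i(x)/(3Lw(x))$ have average zero and lie in the unit ball of an $r$-dimensional subspace. We apply (a) to linear losses on that subspace, with time step $1/m$ and with noise intensity, horizon and constant $L$ all equal to one. After rescaling,
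\begin{align}\label{block}
W_2\Big(\eps\sum_{k=1}^mg_{\gamma_k}(x),\ \sqrt{\bar\eta}\,\sigma(x)W_h\Big)^2
&\le C\eps^2r\,\lambda(r/m)\,w(x)^2\nonumber\\
&\le C\bar\eta h^2\lambda(r\eta)\,w(x)^2.
\end{align}
We construct the indices and $W$ one block at a time. Given the first $j$ blocks, we draw the next $m$ indices and the Brownian increments on $[jh,(j+1)h]$ with their correct marginal laws, coupled so as to attain the distance in \eqref{block} at $x=x_{jm}$. No measurability issue arises, since $x_{jm}$ takes finitely many values. The resulting indices are i.i.d.\ and $W$ is a Brownian motion. Let $X$ solve \eqref{SDE2}, and put
\begin{align*}
M^{(\eta)}_t:=\eps\sum_{k<\lfloor t/\eta\rfloor}g_{\gamma_{k+1}}(x_k),\qquad M_t:=\sqrt{\bar\eta}\int_0^t\sigma(X_s)\,dW_s,
\end{align*}
and $u(t):=\E\sup_{s\le t}\|X^{(\eta)}_s-X_s\|^2$.

\item \emph{The error at the ends of the blocks.} Let $\Delta_j$ be the increment of $M^{(\eta)}-M$ over $[jh,(j+1)h]$. It has mean zero given the first $j$ blocks. Within a block, each of the two processes moves by at most $C\sqrt h$ in $L^2$. Therefore, freezing the arguments of $g_i$ and $\sigma$ at $x_{jm}$ changes $\Delta_j$ by a term whose second moment is at most $C\bar\eta h(h+u(jh))$. By \eqref{block},
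\begin{align}\label{ends}
\E\|\Delta_j\|^2\le C\bar\eta h^2\lambda(r\eta)+Ch\,u(jh).
\end{align}

\item \emph{The error inside the blocks.} Let $\Omega$ be the largest oscillation of $M$ or $M^{(\eta)}$ over one block. We claim that
\begin{align}\label{inside}
\E\Omega^2\le C\bar\eta h\,\lambda(h).
\end{align}
Let $w^*_t:=\sup_{s\le t}w(X_s)$ and $\widetilde M_t:=\int_0^tdM_s/w^*_s$. Since $w^*$ is nondecreasing, integration by parts bounds the oscillation of $M$ on a block by $Cw^*_{T+2}$ times that of $\widetilde M$. The same construction, with summation by parts, applies to $M^{(\eta)}$.

On one block, the trace of the quadratic variation of $\widetilde M$ is at most $C\bar\eta h$. Its discrete counterpart has $m$ increments of norm at most $C\eps$, and $m\eps^2=\bar\eta h$. We use the dimension-free exponential inequalities of \cite{KS} and \cite[Theorem 3.5]{Pin}. They show that, in both cases, the oscillation on the block exceeds $z$ with probability at most $C\exp(-cz^2/(\bar\eta h))$. By a union bound, the maximum over the blocks has $L^4$ norm at most $C\sqrt{\bar\eta h\lambda(h)}$. The Cauchy--Schwarz inequality and \eqref{moments} give \eqref{inside}.
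\end{itemize}

Now subtract the equations for $X^{(\eta)}$ and $X$. Doob's inequality for the partial sums of $\Delta_j$, together with \eqref{ends} and \eqref{inside}, gives for $t\le T$
\begin{align*}
u(t)&\le C\int_0^tu(s)\,ds+C\eta^2+C\sum_{j:\,(j+1)h\le t}\E\|\Delta_j\|^2+C\E\Omega^2\\
&\le C\int_0^tu(s)\,ds+C\bar\eta h\,\lambda(r\eta).
\end{align*}
Here we used $\eta^2\le\bar\eta h$ and the monotonicity of $u$. Gronwall's lemma proves (b).

\subsection{Proof of the main result: lower bounds}

Let $1\le m\le\min\{d,\lfloor n/2\rfloor\}$. Choose vectors $u_1,\dots,u_n$ so that each of the signed coordinate vectors $\pm e_1,\dots,\pm e_m$ occurs $\lfloor n/(2m)\rfloor$ times and the remaining vectors are zero. The fraction $\alpha$ of nonzero vectors lies in $[\frac12,1]$. We consider the losses
\begin{align*}
f_i(x):=\Psi(x)+\langle u_i,x\rangle.
\end{align*}
Then $f=\Psi$, and $\Sigma$ is $\alpha/m$ times the projection onto the first $m$ coordinates.

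\begin{itemize}
\item \emph{Linear losses.} This is the lattice argument of \cite{Zhai}. Take $\Psi=0$ and $m=\min\{d,\lfloor n/2\rfloor\}\ge r/3$. The iterates lie in $\eps\mathbb Z^d$, while the first $m$ coordinates of $X_{k\eta}/\eps$ are centered Gaussians of variance $\alpha k/m$. Since $2\pi^2\operatorname{dist}(z,\mathbb Z)^2\ge1-\cos2\pi z$,
\begin{align*}
W_2(x_k,X_{k\eta})^2\ge\frac{m\eps^2}{2\pi^2}\big(1-e^{-2\pi^2\alpha k/m}\big)\ge c\eps^2\min\{m,k\}.
\end{align*}
This proves \eqref{lower}.

\item \emph{A coordinate that detects the lattice.} Let $d\ge2$ and $\eta\le1$, and take
\begin{align*}
m:=\min\{d-1,\lfloor n/2\rfloor,\lfloor1/\eta\rfloor\}\ge\tfrac13\min\{r,1/\eta\}.
\end{align*}
With superscripts denoting coordinates, define
\begin{align*}
Q(x):=\eps^2\sum_{j=1}^m\big(1-\cos(2\pi x^j/\eps)\big),\qquad\Psi(x):=-\kappa\,Q(x)\tanh x^d.
\end{align*}
Since $m\eps^2\le L$, we have $0\le Q\le2L$, $\|\nabla Q\|\le2\pi\sqrt L$ and $\|\nabla^2Q\|_{\mathrm{op}}\le4\pi^2$. Hence assumption 1 holds for some $\kappa\in(0,1]$ depending only on $L$. The gradient of $\Psi$ vanishes on $\eps\mathbb Z^d$. The iterates therefore stay on this lattice, and their last coordinate remains zero.

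For the diffusion and $j\le m$, the angle $\vartheta_t:=2\pi X^j_t/\eps$ satisfies
\begin{align*}
d\vartheta_t=4\pi^2\kappa\tanh(X^d_t)\sin\vartheta_t\,dt+\sqrt{2a}\,dB^j_t,\qquad a:=\frac{2\pi^2\alpha}{m\eta}\ge\pi^2.
\end{align*}
Let $z(t):=\E[1-\cos\vartheta_t]$. It\^o's formula and $\sin^2\vartheta\le2(1-\cos\vartheta)$ give $z'\ge a-(a+8\pi^2)z$. Hence $z(t)\ge\frac19(1-e^{-t})$, and
\begin{align*}
\E Q(X_t)\ge\tfrac19m\eps^2(1-e^{-t}).
\end{align*}
The last coordinate solves $dX^d_t=\kappa Q(X_t)\cosh^{-2}(X^d_t)\,dt$. Consequently $0\le X^d_t\le2LT$ on $[0,T]$, and
\begin{align*}
\E X^d_T\ge cm\eps^2\ge c\bar\eta\min\{r\eta,1\}.
\end{align*}
\end{itemize}

This proves (c). For the last assertion of the theorem, sufficiency of $r\eta\to0$ follows from (b). If $r\eta$ stays bounded away from zero along a sequence $\eta\to0$, the second example applies for all small $\eta$ in the sequence. Both last coordinates then lie in a fixed bounded interval, and their means differ by a fixed positive amount. Hence even the bounded Lipschitz distance between their laws does not tend to zero. \qed

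\end{document}
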